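\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{{\rm R}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\eps}{\vec{\epsilon}}
\newcommand{\one}{\vec{1}}

\begin{document}
\noindent
UDK 519.21:519.85

\bigskip
\noindent
SHARP SAMPLE SIZES FOR INTERACTIVE MULTI-CRITERIA
\\RANDOM SEARCH WITH REUSED SCENARIOS
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The article determines how many scenarios multi-criteria random search needs when all estimates use one growing sample and new points may depend on the earlier nondominated sets. We assume bounded outputs with continuous expectation, at least two criteria and a fixed nonnegative tolerance. The number $N_i$ of points evaluated at iteration $i$ grows at a regular polynomial rate, and $M_i$ denotes the sample size. For independently constructed estimates, Norkin obtained convergence with probability one under the condition $M_i\ge\alpha N_i$. For a reused sample that also grows regularly, we prove that convergence holds for all problems and all search rules that explore the feasible set if and only if $M_i\ln i/(iN_i)\to\infty$. With one new point per iteration the critical size is $N^2/\ln N$, a logarithm below the description length bound. If the sample is enlarged only when $i$ passes a power of two, then $M_i/(N_i\ln N_i)\to\infty$ suffices, and no nondecreasing sequence $M_i=O(N_i\ln N_i)$ does. The counterexamples use adversarial rules and outputs that are discontinuous in the decision. In them the method infinitely often returns nothing but a worst feasible point.
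\end{abstract}

\section{Introduction}

A simulation model of a stochastic system turns a decision $x$ and a random scenario $\omega$ into a vector of outputs $f(x,\omega)$. In insurance these may be the dividends paid and the indicator of survival. One looks for decisions that are Pareto-optimal for the expectation $F(x)=\E f(x,\omega)$. Since the outputs may jump as $x$ varies, it is natural to apply random search. The method estimates $F$ at finitely many points and shows the nondominated ones to a decision maker, who chooses where to look next.

Norkin \cite{Norkin} studied this method. His convergence theorem requires that the estimation errors vanish uniformly over the evaluated points. For bounded outputs and independently constructed estimates he verifies this under the condition $M_i\ge\alpha N_i$, $\alpha>0$, where $N_i$ is the number of points and $M_i$ is the sample size at iteration $i$.

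In the usual form of sample average approximation, however, one sample serves all points and is extended as the search proceeds. The nondominated sets then carry information about the sample, and later points depend on it. We ask how far the convergence theorem extends to this situation, for all bounded problems with continuous expectation and all search rules that explore the feasible set.

For at least two criteria, a fixed nonnegative tolerance and regularly growing $N_i$ (Definition \ref{regular}), the answer is as follows. The linear growth $M_i=O(N_i)$ is never enough. If $M_i$ also grows regularly, the necessary and sufficient condition is
\[ \frac{M_i\ln i}{iN_i}\to\infty \]
(Theorems \ref{upper} and \ref{lower}). Among all nondecreasing sequences $M_i$ the least critical order is $N_i\ln N_i$, and it is attained by enlarging the sample rarely (Theorem \ref{steps}). Thus a convergent method can be made divergent by giving it more scenarios. These are worst-case statements about a reused sample. They do not contradict the result of \cite{Norkin} for independent estimates.

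\section{Literature review.}

If the outputs are bounded and continuous in $x$ on a compact set, the uniform law of large numbers \cite[Sec. 7.2.5]{SDR} makes any reuse of the sample asymptotically harmless. Multiobjective sample average approximation is studied in \cite{FliegeXu} by scalarization. The setting of \cite{Norkin} is wider, because only the expectation has to be continuous. In that setting Hoeffding's inequality shows that even $M_i/\ln N_i\to\infty$ suffices if the points are independent of the sample. Eckman and Henderson \cite{EckmanHenderson} showed that reuse of search data can invalidate guarantees of ranking and selection.

Dependence between queries and data is the subject of adaptive data analysis. General bounds use the description length of the interaction \cite{Dwork} or its mutual information with the sample \cite{RussoZou}. The first $i$ nondominated sets can be written in $iN_i$ bits, so the description length argument gives the sufficient condition $M_i/(iN_i)\to\infty$. This is the best earlier bound for our problem that we know of, and Theorem \ref{upper} improves it. For a fixed sample, Blum and Hardt \cite{BlumHardt} gave an attack on scalar leaderboards and a defence. Allouah and Duchi \cite{AllouahDuchi} study attacks and a defence for several criteria, including feedback restricted to nondominated score vectors. Marchant and Rubinstein \cite{MarchantRubinstein} obtain guarantees for growing samples when the answers are randomized by a differentially private mechanism. In our problem the averages are exact and only dominance is shown. The large sample sizes arise because each old point can reveal a new bit whenever the sample grows.

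Several ideas in the proofs are borrowed. Comparison of a sample average with its posterior mean is used in \cite{Jung}. Conditioning until the entropy increment becomes small is a standard device, see e.g. \cite{RaghavendraTan}. Our counterexamples are reconstruction attacks in the spirit of \cite{DinurNissim}, and one of them locates an isolated item by a counter for each binary digit, as in \cite{CormodeMuthukrishnan}.

\section{Multi-criteria random search with a common sample}

By a {\it problem} we mean
\begin{equation}\label{MOP}
F(x)=\E f(x,\omega)\rightarrow\max_{x\in X},
\end{equation}
where $X\subset\R^n$ is compact, $\omega$ has a distribution $P$ on a standard Borel space, $f$ is a bounded Borel function with values in $\R^m$, and $F$ is continuous. Vector inequalities are component-wise, $\|\cdot\|$ is the maximum norm, and $\one=(1,\dots,1)$. For $\eps\ge0$, a point $x'$ {\it $\eps$-dominates} $x$ if $F(x')>F(x)+\eps$. The set of $\eps$-nondominated points of $X$ is denoted by $X^*(\eps)$.

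Fix positive integers $N_1<N_2<\dots$ and $M_1\le M_2\le\dots$ with $M_i\to\infty$, and deterministic tolerances $\eps_i\ge0$. Let $\omega_1,\omega_2,\dots$ be independent scenarios with distribution $P$. At iteration $i$ a new generation of points extends the current list to $X_i=\{x_1,\dots,x_{N_i}\}$. The method computes
\[ F^i(x)=\frac1{M_i}\sum_{k=1}^{M_i}f(x,\omega_k),\qquad x\in X_i, \]
and returns the set $X_i^*$ of points that are $\eps_i$-nondominated in $X_i$ with respect to $F^i$. The set $Y_i\subseteq\{1,\dots,N_i\}$ of their indices is called the $i$-th {\it display}.

\begin{defn}
(Search rule). A rule specifies the $i$-th generation as a measurable function of $Y_1,\dots,Y_{i-1}$ and of a random element $U$ independent of the scenarios. The rule is exploring if $\cup_iX_i$ is dense in $X$ with probability one.
\end{defn}

Put $\Delta_i=\max_{x\in X_i}\|F^i(x)-F(x)\|$. We use the following deterministic result \cite[Theorem 1 and Example E4]{Norkin}. If $\cup_iX_i$ is dense, $\eps_i\to\eps$ and $\Delta_i\to0$, then
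\begin{equation}\label{incl}
\limsup_iX_i^*\subseteq X^*(\eps),\qquad
X^*(\eps\,')\subseteq\liminf_iX_i^*\quad\mbox{for all }0\le\eps\,'<\eps .
\end{equation}
Here $\limsup$ and $\liminf$ are the sets of cluster points and of limits of sequences chosen from the sets $X_i^*$.

\begin{defn}
(Safe sample sizes). Given $m$, $\eps$ and $\{N_i\}$, the sequence $\{M_i\}$ is safe if, with $\eps_i\equiv\eps$, the inclusions (\ref{incl}) hold with probability one for every problem with $m$ criteria and every exploring rule.
\end{defn}

\begin{defn}\label{regular}
(Regular growth). A nondecreasing sequence of positive integers $\{a_i\}$ is regular, with constant $C_0\ge4$, if for all large $i$
\[ a_{i+1}\le(1+C_0/i)\,a_i,\qquad a_{2i}\ge(1+1/C_0)\,a_i . \]
\end{defn}

For example, $\lceil\alpha i^b\rceil$ is regular for $\alpha>0$, $b\ge1$. For large $i$ a regular sequence satisfies
\begin{equation}\label{doubling}
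i/C_0\le a_{2i}\le e^{C_0}a_i .
\end{equation}
The right inequality follows by multiplying the one-step bounds. For the left one, note that $1\le a_{j+1}-a_j\le C_0a_j/j$ for some $j\in[i,2i)$. In particular, $\ln a_i=O(\ln i)$. For regular $\{N_i\}$ and $\{M_i\}$ we take a common constant $C_0$ and put
\[ \lambda=\limsup_i\frac{iN_i}{M_i\ln i}\in[0,\infty]. \]

\section{Accuracy of the estimates for a regularly growing sample}

In this section the outputs lie in $[0,1]^m$, which can be achieved by a shift and a change of scale. We fix the value of $U$ and a horizon $T\ge2$, and write $N=N_T\ge T$, $M=M_T$. All bounds are uniform in the value of $U$.

We cut the sample into blocks. We first show that the displays made after a block has been passed tell little about it. What is learned about the successive blocks can then be treated as a sequence of martingale differences. These cancel each other unless the posterior densities are large, and large densities cost a logarithmic number of bits per scenario.

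Recall that $H$ affine functions on $\R^d$ produce at most $(2H+1)^d$ sign vectors in $\{-,0,+\}^H$. Indeed, the maximal number $s(H,d)$ satisfies $s(H,d)\le s(H-1,d)+2s(H-1,d-1)$.

\begin{lem}\label{count}
(Dependence of late displays on early scenarios). Fix an integer $s$. Call a display $Y_i$, $i\le T$, early if $M_i\le s$, and late otherwise. Fix the early displays and the scenarios $\omega_k$, $k>s$. As $\omega_1,\dots,\omega_s$ range over the values consistent with the early displays, the list of late displays takes at most $\exp(C_mN\sqrt T\ln N)$ values, where $C_m$ depends only on $m$.
\end{lem}

{\it Proof.}
Put $\tau=\lceil\sqrt T\rceil\le N$. Divide the late iterations into at most $\tau$ rounds of at most $\tau$ consecutive iterations. Consider one round and fix all displays preceding it. They determine the points generated before the round, which we call old.

The display $Y_i$ is determined by $m$ orderings, with ties allowed. The $a$-th of them orders the numbers $F^i_a(x_l)$ and $F^i_a(x_l)+\epsilon_{i,a}$, $l\le N_i$. For an old point put $z_l=\sum_{k\le s}f(x_l,\omega_k)$. Then $M_iF^i(x_l)-z_l$ is a fixed vector for each iteration $i$ of the round. So the restrictions to the old points of all orderings of the round are determined by the signs of at most $4mN^3$ fixed affine functions of at most $mN$ variables. This leaves at most $(8mN^3+1)^{mN}$ possibilities.

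Suppose that $n'$ points are generated during the round. Each of them adds two numbers to each of at most $m\tau$ orderings, and a number can be inserted in at most $4N$ ways. Hence the displays of the round take at most $(8mN^3+1)^{mN}(4N)^{2m\tau n'}$ values. We multiply these bounds over the rounds and use that the numbers $n'$ sum to at most $N$. This proves the lemma.

\medskip
We write $\nu q=\int q\,d\nu$ and denote relative entropy by $\KL$. The next fact is standard.

\begin{lem}\label{entropy}
(Posterior mean of an empirical measure). Let $P_D$ be the empirical measure of a block $D$ of $B$ independent scenarios, and let $V$ be a measurable function of $D$ with at most $e^K$ values. Then $\E[P_D\,|\,V]$ has a density $\rho$ with respect to $P$, $\E\rho=1$ $P$-almost everywhere, and $\E\int\rho\ln\rho\,dP\le K/B$.
\end{lem}

{\it Proof.}
Given a value of $V$ of probability $\pi>0$, the law of $D$ has relative entropy $\ln(1/\pi)$ with respect to $P^B$. The measure $\E[P_D\,|\,V]$ is the average of the $B$ marginals of this law. Relative entropy is convex, and it is superadditive for a product reference measure. So this average has relative entropy at most $B^{-1}\ln(1/\pi)$ with respect to $P$. The mean of $\ln(1/\pi)$ is the entropy of $V$, which is at most $K$. Finally, $\E P_D=P$ gives $\E\rho=1$. This proves the lemma.

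\medskip
Let $W\le M$ be a positive integer and $B=\lceil M/W\rceil$. Cut the first $WB$ scenarios into consecutive blocks $D_1,\dots,D_W$ of length $B$, with empirical measures $P_1,\dots,P_W$. Let $V_w$ be the list of displays $Y_i$ with $i\le T$ and $(w-1)B<M_i\le wB$, and let $K_w$ be the sum of the corresponding $N_i$. Then $V_w$ is a function of $D_1,\dots,D_w$ with at most $e^{K_w}$ values, and $\sum_wK_w\le TN$. Put
\[ L=C_mN\sqrt T\ln N+mN\ln(T+1). \]

\begin{lem}\label{predict}
(Replacement of the blocks by adapted densities). On an extended probability space there are a filtration $\{{\cal F}_w\}$ and ${\cal F}_w$-measurable random probability densities $\rho_w$ with respect to $P$ such that, for $\E_{w-1}=\E[\,\cdot\,|\,{\cal F}_{w-1}]$,
\begin{equation}\label{adapted}
\E_{w-1}\rho_w=1,\qquad \E_{w-1}\int\rho_w\ln\rho_w\,dP\le\frac{2(K_w+L)}B,
\end{equation}
and the errors $e_w=\max_{x\in X_T}\|P_wf(x,\cdot)-\int f(x,\cdot)\rho_w\,dP\|$ satisfy
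\begin{equation}\label{error}
\E e_w\le1/T+\sqrt{L/B}.
\end{equation}
\end{lem}

{\it Proof.}
Fix $w$ and put $J=\lfloor K_w/L\rfloor+1$. Take copies $Z_1,\dots,Z_J$ of the future $(D_{w+1},\dots,D_W)$. They are independent of each other, of the sample, and of the copies taken for other blocks. For each $j$, run the method for $T$ iterations on the sample $(D_1,\dots,D_w,Z_j)$. Let $Q_j$ record the late displays of this run, for $s=wB$, and the integers $\lfloor T\,P_wf_a(x_l,\cdot)\rfloor$ for all its points $x_l$ and all criteria $a$. For $0\le j\le J$ define
\[ {\cal G}_j=\sigma(D_1,\dots,D_{w-1},V_w,Z_1,Q_1,\dots,Z_j,Q_j),\qquad \nu_j=\E[P_w\,|\,{\cal G}_j]. \]

Fix $D_1,\dots,D_{w-1}$ and $Z_1,\dots,Z_j$. By Lemma \ref{count}, the function $(V_w,Q_1,\dots,Q_j)$ of $D_w$ has at most $e^{K_w+jL}\le e^{2JL}$ values. By Lemma \ref{entropy}, conditionally on the fixed variables, $\nu_j$ has mean $P$ and $\KL(\nu_j\|P)$ has mean at most $2JL/B\le2(K_w+L)/B$.

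The measures $\nu_j$ form a martingale. Therefore
\[ \sum_{j=0}^{J-1}\E\,\KL(\nu_{j+1}\|\nu_j)=\E\,\KL(\nu_J\|P)-\E\,\KL(\nu_0\|P)\le2JL/B . \]
Choose a deterministic $j<J$ whose term is at most $2L/B$, and let $\rho_w$ be the density of $\nu_j$. Let ${\cal F}_w$ be generated by the first $w$ blocks and the copies taken for them. The block $D_w$ and the copies taken for it are independent of ${\cal F}_{w-1}$, so the preceding paragraph gives (\ref{adapted}).

The measures $P_w$ and $\nu_j$ are functions of $D_1,\dots,D_w,Z_1,\dots,Z_j$. Hence the law of $e_w$ does not change if the true future is replaced by $Z_{j+1}$. Each point $x_l$ of the resulting run is ${\cal G}_{j+1}$-measurable. The number $P_wf_a(x_l,\cdot)$ lies in a ${\cal G}_{j+1}$-measurable interval of length $1/T$. Its conditional mean $\nu_{j+1}f_a(x_l,\cdot)$ lies in the same interval. Thus
\[ \E e_w\le1/T+\E\sup_{0\le q\le1}|\nu_{j+1}q-\nu_jq| . \]
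By Pinsker's inequality the supremum is at most $(\KL(\nu_{j+1}\|\nu_j)/2)^{1/2}$. Jensen's inequality now gives (\ref{error}). This proves the lemma.

\begin{thm}\label{upper}
(Upper bound for the error). Let $m\ge1$, let the outputs lie in $[0,1]^m$, and let $\{N_i\}$ and $\{M_i\}$ be regular. Then for every rule and all deterministic tolerances, with probability one,
\[ \limsup_i\Delta_i\le64\,e^{C_0}\lambda . \]
\end{thm}

{\it Proof.}
We may assume that $\lambda<\infty$. Take $W=\lceil T^{1/4}\rceil$, with $T$ so large that $e^4\le W\le M$. Put
\[ \Gamma_T=\frac1M\max_{s\le M}\max_{x\in X_T}\Big\|\sum_{k\le s}\big(f(x,\omega_k)-F(x)\big)\Big\| . \]
Each of these sums consists of complete blocks and fewer than $B$ further terms. So
\begin{equation}\label{gamma}
\Gamma_T\le\frac BM\Big(1+\sum_we_w+\max_{w'\le W}\int\Big|\sum_{w\le w'}(\rho_w-1)\Big|\,dP\Big).
\end{equation}

Let $\rho_w'$ be equal to $\rho_w$ where $\rho_w\le\sqrt W$, and to zero elsewhere. Put $\theta_w=\int(\rho_w-\rho_w')\,dP\in[0,1]$. Since $\E_{w-1}\rho_w=1$, the maximum in (\ref{gamma}) is at most
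\[ \int\max_{w'}\Big|\sum_{w\le w'}(\rho_w'-\E_{w-1}\rho_w')\Big|\,dP
+\Big|\sum_w(\theta_w-\E_{w-1}\theta_w)\Big|+2\sum_w\E_{w-1}\theta_w . \]
We have $\E(\rho_w')^2\le\sqrt W$ almost everywhere. By Doob's $L^2$ inequality the first term has mean at most $2W^{3/4}$. The second has mean at most $\sqrt W$. The function $u\ln u-u+1$ is nonnegative, and it is at least $(u/4)\ln W$ for $u>\sqrt W$. Hence $\theta_w\le(4/\ln W)\int\rho_w\ln\rho_w\,dP$. By (\ref{adapted}), the third term is at most $16(TN+WL)/(B\ln W)$ with probability one.

Together with (\ref{error}) and $1/W\le B/M\le2/W$, this gives
\begin{equation}\label{main}
\E\max\Big\{0,\;\Gamma_T-\frac{16(TN+WL)}{M\ln W}\Big\}\le\frac2T+2\sqrt{\frac{WL}M}+\frac8{W^{1/4}} .
\end{equation}
This inequality concerns only the original run, and it remains true after averaging over $U$.

By regularity, $WL=O(NT^{3/4}\ln T)$. As $\lambda<\infty$, we get $WL/M=O(T^{-1/4}\ln^2T)$. So the right side of (\ref{main}) is $O(T^{-1/16})$, which is summable over $T=2^r$. Since $\ln W\ge(\ln T)/4$, it follows that $\limsup_r\Gamma_{2^r}\le64\lambda$ with probability one. For large $T=2^r$ and $T/2<i\le T$, inequality (\ref{doubling}) gives $\Delta_i\le(M_T/M_i)\Gamma_T\le e^{C_0}\Gamma_T$. This proves the theorem.

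\medskip
The decision maker may also be shown a plot of all estimates, rounded to a fixed finite grid. This multiplies the numbers $K_w$ by a constant and adds the rounding thresholds to the orderings in Lemma \ref{count}. So Theorem \ref{upper} remains true, with a constant that depends also on $m$ and the grid.

\section{Reconstruction of the sample from nondominated sets}

In this section $m\ge2$ and $\eps_i\equiv\eps\ge0$. We construct points whose estimates move in a direction in which one criterion rises and another falls. Other points are placed along this path, so that the display tells whether a counter belongs to a prescribed set of integers.

Let $\omega=(\xi,\eta)$ be uniform on $[0,1)^2$. Put $R=\|\eps\|+1$ and $v=(1,-1,0,\dots,0)\in\R^m$. A {\it stage} with parameter $T$ consists of the iterations $T+1,\dots,4T+1$. For such a stage we write
\[ M=M_{4T+1},\qquad M'=M_{2T},\qquad \delta=\frac1{8MT}, \]
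and let $b(\omega)$ be the indicator of the event $\eta<1/(4M)$. For a Borel function $\varphi:[0,1)\to\{0,\dots,T\}$ and an integer $j\in\{0,\dots,T\}$, define the outputs
\begin{align*}
q_\varphi(\omega)&=\Big(b(\omega)-\frac1{2M}\Big)\one+\delta\,\varphi(\xi)\,v-\eps &&\mbox{(the probe $\varphi$)},\\
q^{\,j}(\omega)&=\Big(b(\omega)-\frac1{2M}\Big)\one+\delta\,b(\omega)\,(jv+\one) &&\mbox{(the marker $j$)}.
\end{align*}
Their values lie in $[-R,1]^m$, and all components of their expectations are negative. The {\it counter} of a probe is $n_\varphi(t)=\sum_{k\le M_t}\varphi(\xi_k)$.

\begin{defn}\label{scheme}
(Reconstruction scheme). A scheme for a stage has two parts. The first is a deterministic plan that places probes in the generations $T+1,\dots,2T$ and markers in the generations $T+1,\dots,4T$, within the prescribed sizes of the generations. The second is a map that assigns a Borel set $S\subseteq[0,1)$ to each record of which probes are dominated at the iterations $2T,\dots,4T$.

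In the ideal record, the probe $\varphi$ is dominated at iteration $t$ exactly when the marker $n_\varphi(t)$ has been placed by that iteration. The excess of the scheme is the random variable
\[ \frac1M\,\#\{k\le M:\ \xi_k\in S\}-|S|, \]
where $S$ is assigned to the ideal record and $|S|$ is its Lebesgue measure.
\end{defn}

\begin{lem}\label{attack}
(From schemes to divergence). Let $\beta,\gamma>0$. Suppose that for infinitely many $T$ we have $M'\ge\gamma M$ and there is a scheme with expected excess at least $2\beta$. Let $X=[-R,0]^m\times[0,1]$ and $F(y,z)=y$. Then

a) there are a problem with these $X$, $F$ and an exploring rule such that, with probability one, for infinitely many $i$ the set $X_i^*$ consists of a single point with $y=-R\one$;

b) there are a problem with these $X$, $F$ and with $\|f\|\le R+1$, and an exploring rule, such that $\limsup_i\Delta_i\ge\beta$ with probability one.
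\end{lem}

{\it Proof.}
Put $\Lambda=(2R+1)/\beta$ in case a) and $\Lambda=1$ in case b). For each of the finitely many sets $S$ of a scheme, define a {\it final} output
\[ h_S(\omega)=-R\one+\Lambda\big({\bf 1}_S(\xi)-|S|\big)\one . \]
Its expectation is $-R\one$. Thus each stage has finitely many outputs, all with negative expectations.

Choose admissible parameters $T_1,T_2,\dots$ successively, with $T_{r+1}>4T_r+1$. Let $O_r$ be the event that, for every $s\ge M_{2T_r}$, every output of the earlier stages has a component-wise negative average over the first $s$ scenarios. By the strong law of large numbers, we can take $T_r$ so large that $\Pr(O_r)\ge1-\beta\gamma/16$.

Enumerate the outputs of all stages as $g_1,g_2,\dots$. Put $f(x,\omega)=g_l(\omega)$ at the point $x=(\E g_l,1/l)$, and $f((y,z),\omega)=y$ at all other points. Then $f$ is bounded and Borel, and $F(y,z)=y$ everywhere. In case b) we have $\|f\|\le R+1$. We identify each output with its point.

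During a stage the rule follows the plan, computes $S$ from the displays, and places $h_S$ in the generation $4T+1$. All remaining places, inside and between the stages, are filled with independent uniform points of $X$. With probability one these points are dense and all of them have the constant output $y\le0$.

Consider the stage $r$, with $T=T_r$. Let $A_r$ be the event that the excess is at least $\beta$. The excess is at most $1$, so $\Pr(A_r)\ge\beta$. Let $B_r$ be the event that $b(\omega_k)=1$ for exactly one $k\le M$, and that this $k$ is at most $M'$. Then
\[ \Pr(B_r)=\frac{M'}{4M}\Big(1-\frac1{4M}\Big)^{M-1}\ge\frac{3\gamma}{16}. \]
The event $A_r$ depends only on the $\xi_k$, and $B_r$ only on the $\eta_k$. Hence $E_r=A_r\cap B_r\cap O_r$ has probability at least $\beta\gamma/8$. Moreover, $E_r$ is invariant under permutations of the first $M_{2T_r}$ scenarios. So the event that infinitely many $E_r$ occur has positive probability and is invariant under all finite permutations. By the Hewitt--Savage zero-one law it has probability one.

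Suppose that $E_r$ occurs and $2T\le t\le4T$. The first component of $F^t(q_\varphi)+\eps$ is at least $1/M_t-1/(2M)>0$. So no uniform point and no point of an earlier stage dominates a probe. The estimates of two probes differ by a multiple of $v$, so neither dominates the other. For a marker we have
\[ F^t(q^{\,j})-F^t(q_\varphi)-\eps=\frac\delta{M_t}\Big(\big(j-n_\varphi(t)\big)v+\one\Big). \]
All components of this vector are positive if and only if $j=n_\varphi(t)$. Thus the actual record is the ideal one, and
\[ F^{4T+1}(h_S)\ge(-R+\Lambda\beta)\one . \]
This gives b). In case a) the right side is $(R+1)\one>\one+\eps$, while the estimates of all other points are at most $\one$. So $h_S$ dominates all of them. This proves the lemma.

\medskip
A point with $y=-R\one$ minimizes every criterion and has distance at least $1$ from $X^*(\eps)$. In case a), therefore, the sets $X_i^*$ have a cluster point outside $X^*(\eps)$, and $\liminf_iX_i^*$ contains no point of $X^*(\eps)$.

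In \cite{Norkin} each generation is also required to hit each neighbourhood with positive probability. To meet this requirement, replace the $i$-th generation by uniform points with probability $2^{-i}$. With probability one this affects only finitely many stages, so the conclusions are unchanged.

\begin{thm}\label{lower}
(Lower bound for a regularly growing sample). Let $m\ge2$ and $\eps_i\equiv\eps\ge0$. Let $\{N_i\}$ and $\{M_i\}$ be regular, with $\lambda>0$. Then both conclusions of Lemma \ref{attack} hold with $\beta=c\min\{1,\lambda\}$, where $c>0$ depends only on $C_0$.
\end{thm}

{\it Proof.}
Put $\gamma=e^{-2C_0}$. For large $T$ and $2T<t\le4T$, regularity and the strict growth of $N_i$ give
\begin{gather*}
M'\ge\gamma M,\qquad M_{4T}-M_{2T}\ge\frac{\gamma M}{C_0},\qquad M_t-M_{t-1}\le\frac{C_0M}{2T},\\
N_{2T}-N_T\ge\max\{T,\,N_T/C_0\}.
\end{gather*}
Define
\[ G=\Big\lceil\frac{4C_0M}T\Big\rceil,\qquad \ell=\lceil2\log_2T\rceil,\qquad
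G'=\min\Big\{G,\Big\lfloor\frac{N_{2T}-N_T}{2\ell}\Big\rfloor\Big\}. \]
Divide $[0,1)$ into equal intervals $I_1,\dots,I_G$. Divide each of them into $2^\ell$ equal cells, labelled by the binary words of length $\ell$. For $g\le G'$ and $1\le d\le\ell$, let $\varphi_{g,d}$ be the indicator of the union of those cells of $I_g$ whose $d$-th digit is $1$.

The plan places these probes, and the markers with even $j\le T/2$, in the generations $T+1,\dots,2T$. Each of the two families takes at most half of the available places. For each $g\le G'$ and each $t\in(2T,4T]$, we put one cell of $I_g$ into $S$. Its $d$-th digit is $1$ if and only if the probe $\varphi_{g,d}$ changes its status (dominated or not) between the iterations $t-1$ and $t$. Then $|S|\le2T\cdot2^{-\ell}\le2/T$.

Consider a scenario $k$ added at an iteration $t\in(2T,4T]$, and condition on $\xi_k\in I_g$, where $g\le G'$. The probability that another scenario added at this iteration falls in $I_g$ is at most $C_0M/(2TG)\le1/8$. If $I_g$ contains more than $T/2$ of the first $M$ scenarios, then it contains at least $T/4$ scenarios other than the $k$-th. By Markov's inequality this has probability at most $4M/(TG)\le1/4$.

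Suppose that neither event occurs. Then in the ideal record each probe $\varphi_{g,d}$ is dominated exactly when its counter is even. At iteration $t$ this counter grows by the $d$-th digit of the cell containing $\xi_k$. So this cell is put into $S$. Consequently $\Pr\{\xi_k\in S\}\ge G'/(2G)$, and the expected excess is at least
\[ \frac\gamma{2C_0}\cdot\frac{G'}G-\frac2T . \]

By (\ref{doubling}), $G\le5C_0M/T$ and $M\le e^{3C_0}M_T$. So for large $T$
\[ \frac{G'}G\ge c'\min\Big\{1,\frac{TN_T}{M_T\ln T}\Big\}, \]
where $c'>0$ depends only on $C_0$. For infinitely many $T$ the minimum is at least $\min\{1,\lambda\}/2$, and Lemma \ref{attack} applies. This proves the theorem.

\medskip
Theorems \ref{upper} and \ref{lower}, together with the result (\ref{incl}) of \cite{Norkin}, give the exact condition.

\begin{cor}
(Criterion of convergence). Let $m\ge2$, $\eps\ge0$, and let $\{N_i\}$ and $\{M_i\}$ be regular. Then $\{M_i\}$ is safe if and only if $M_i\ln i/(iN_i)\to\infty$. Over all rules and all problems with $\|f\|\le\|\eps\|+2$, the worst value of $\limsup_i\Delta_i$ is $\min\{1,\lambda\}$ up to factors depending only on $C_0$ and $\|\eps\|$.
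\end{cor}

A single problem on which the method diverges must have outputs that are discontinuous in $x$, because of the uniform law of large numbers. On a finite horizon the same error appears for linear outputs in high dimension. Indeed, all outputs of one stage in the last proof are constant on the sets of a partition of $[0,1)^2$ into $n_0=2^{\ell+1}G$ parts, and $n_0$ is polynomial in $T$. Let $\iota(\omega)$ be the index of the part containing $\omega$. For $\Lambda=1$ these outputs are points of the linear problem $f(x,\omega)=x_{\iota(\omega)}$ with $x\in([-R-1,R+1]^m)^{n_0}$. If all other places are filled with $x=0$, the same proof gives $\Pr\{\Delta_{4T+1}\ge\beta\}\ge3\beta\gamma/16$.

\section{The best growth of a reused sample}

The scheme of Theorem \ref{lower} uses the fact that scenarios arrive in many small portions. We now drop the regularity of $\{M_i\}$ and find the least order of growth that can be safe.

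\begin{thm}\label{steps}
(Critical order among all nondecreasing sample sizes). Let $m\ge2$, $\eps_i\equiv\eps\ge0$, and let $\{N_i\}$ be regular.

a) If $M_i$ is constant on each range $2^{r-1}<i\le2^r$ and $M_i/(N_i\ln N_i)\to\infty$, then $\{M_i\}$ is safe.

b) If $M_i=O(N_i\ln N_i)$, then $\{M_i\}$ is not safe. More precisely, both conclusions of Lemma \ref{attack} hold for some $\beta>0$.
\end{thm}

{\it Proof.}
Let us prove a). Assume that the outputs lie in $[0,1]^m$, fix the value of $U$, and put $N=N_{2^r}$. Within the $r$-th range, the estimate $z_l$ at the $l$-th point does not change. The displays of this range are determined by the signs of the $mN^2$ functions $z_{l,a}-z_{l',a}-\epsilon_a$. So they take at most $(2mN^2+1)^{mN}$ values. By regularity the numbers $N_{2^r}$ grow at least geometrically. Hence the whole list $Y_1,\dots,Y_{2^r}$ takes at most $\exp(CN\ln N)$ values, with $C$ independent of $r\ge1$. The set $X_{2^r}$ therefore lies in a deterministic set of at most $N\exp(CN\ln N)$ points. For $u>0$, Hoeffding's inequality gives
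\[ \Pr\Big\{\max_{2^{r-1}<i\le2^r}\Delta_i>u\Big\}\le2mN\exp\big(CN\ln N-2u^2M_{2^r}\big). \]
These bounds are summable in $r$. Thus $\Delta_i\to0$ with probability one, and (\ref{incl}) follows.

Let us prove b). The sequence $\{M_i\}$ grows at most polynomially, so $M_{6T}/M_{2T}$ does not tend to infinity. Hence there is $\gamma\in(0,1]$ such that $M'\ge\gamma M$ for infinitely many $T$. For large such $T$ put
\[ \ell=\min\{\lfloor\log_2T\rfloor,M\},\qquad p=\frac\gamma{8M},\qquad
G=\min\Big\{N_{2T}-N_T,\Big\lfloor\frac1{p\ell}\Big\rfloor\Big\}. \]
Choose disjoint intervals $I_{g,d}\subset[0,1)$ of length $p$, for $1\le g\le G$ and $0\le d<\ell$. Since $p\ell\le1/8$, their total length satisfies
\[ \kappa=G\ell p\ge\min\Big\{\frac78,\;\frac{\gamma\,\ell\,(N_{2T}-N_T)}{8M}\Big\}. \]
This is bounded away from zero, because $M=O(N_T\ln T)$ and $N_{2T}-N_T\ge N_T/C_0$.

The plan places the probes $\varphi_g=\sum_d2^d{\bf 1}_{I_{g,d}}$ in the generations $T+1,\dots,2T$. It places the marker $j$ in the generation $2T+1+j$, for $j=0,\dots,T$. Suppose that the probe $\varphi_g$ is first dominated at the iteration $2T+1+j$, where $0\le j\le T$. We then put into $S$ those $I_{g,d}$ for which $2^d$ occurs in the binary expansion of $j$. Otherwise the probe contributes nothing to $S$. Counters do not decrease, so in the ideal record $j$ equals the counter at that iteration.

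A sum of $s$ powers of two has at most $s$ nonzero binary digits. So the number of intervals in $S$ does not exceed the number of $k\le M$ with $\xi_k\in\cup_{g,d}I_{g,d}$. This gives $\E|S|\le pM\kappa=\gamma\kappa/8$.

Now let $k\le M'$ and condition on $\xi_k\in I_{g,d}$. Consider the contribution of the other scenarios among the first $M$ to the counter of $\varphi_g$. Its mean is at most $Mp2^\ell\le T/8$, so it exceeds $T/2$ with probability at most $1/4$. The part coming from the intervals $I_{g,0},\dots,I_{g,d}$ has mean at most $Mp2^{d+1}\le2^d/4$, so it reaches $2^d$ with probability at most $1/4$. If neither event occurs, then at the iterations $2T,\dots,4T$ the counter is at most $T$ and its binary expansion contains $2^d$. In that case $\xi_k\in S$.

Thus $\Pr\{\xi_k\in S\}\ge\kappa/2$ for all $k\le M'$. The expected excess is at least $\gamma\kappa/2-\gamma\kappa/8$, and Lemma \ref{attack} applies. This proves the theorem.

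\medskip
{\bf Examples} for $m\ge2$ and one new point per iteration, $N_i=i$.

{\bf E1.} The sequence $M_i=\lceil\alpha i^b\rceil$, with $\alpha>0$ and $b\ge1$, is safe if and only if $b\ge2$. For $b=2$ the description length argument does not give convergence.

{\bf E2.} The sequence $M_i=2^r(r+1)^2$, where $r=\lceil\log_2i\rceil$, is safe. The sequence $\lceil i^{3/2}\rceil$ is not, although it is eventually much larger.

\section{Conclusions}

We have found what it costs to reuse scenarios in interactive random search with at least two criteria, a fixed nonnegative tolerance and a regularly growing number of points. The results concern the worst case over bounded problems with continuous expectation and over exploring rules. A regularly growing sample guarantees convergence exactly when it grows faster than $iN_i/\ln i$. A sample enlarged only at powers of two needs only to grow faster than $N_i\ln N_i$, and no nondecreasing sample size of that order is safe. For a single criterion the bound of Theorem \ref{upper} still holds, but our counterexamples need two criteria, and we leave the scalar threshold open.

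\end{document}
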